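\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usetikzlibrary{automata,positioning}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vLSTD}{v_{\mathtt{LSTD}}}
\renewcommand{\phi}{\varphi}

\title{A Three-State Proof of the Optimal Approximation Factor\\ in Misspecified Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear off-policy value function estimation can magnify the misspecification error of the features, even with unlimited data. Amortila, Jiang, and Szepesv\'ari proved that the magnification suffered by LSTD in the $L_2(\mu)$ norm is unavoidable up to constants, even for learners that observe the states. Their lower bound rests on a transition matrix found by random search, a fixed point theorem, and a perturbation analysis. We prove it by a direct calculation on a deterministic three-state chain with one indicator feature. The calculation works for every discount factor and matches the upper bound exactly. A six-state variant also lets us prescribe the two instance-dependent parameters separately, where the original theorem prescribes only their ratio.
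\end{abstract}

\section{Introduction}\label{sec:intro}

When a value function lies outside the span of the given features, an estimator is judged against the best function in that span. The ratio of their errors is the \emph{approximation factor}. In regression this factor tends to $1$ as data accumulate. In off-policy reinforcement learning it need not, because the value of a sampled state can depend on rewards at states that are never sampled.

\citet{ajs} identified two quantities that govern this factor in the $L_2(\mu)$ norm: the norm $\norm{\Pi_\mu P}_\mu$ of the projected transition matrix, and the least singular value $\sigma$ of the normalized Least Squares Temporal Difference (LSTD) matrix. Both are defined in Section~\ref{sec:background}. With $x=\norm{\Pi_\mu P}_\mu/\sigma$, they showed that the factor of LSTD is at most $\sqrt{1+\gamma^2x^2}$. Their main result, Theorem~4.6 of the arXiv version, is a converse for learners that see the states. It gives, for each $x\in(0,\infty)$, three instances with this value of the ratio on which every estimator has a worst-case factor of at least\footnote{Their statement prints $\Sigma^{1/2}A\Sigma^{1/2}$ in the definition of $x$. Their proof and their bound use $\Sigma^{-1/2}A\Sigma^{-1/2}$, as we do.}
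\begin{equation}\label{eq:ajs}
\frac{\norm{\Pi_\mu(I-\gamma P)}_\mu}{\sigma}-1
\;\ge\;
\frac{\gamma\norm{\Pi_\mu P}_\mu-1}{\sigma}-1.
\end{equation}
Their proof starts from a five-state transition matrix found by random search. It chooses the features using Brouwer's theorem and continuity of eigenvectors, and reaches the prescribed $x$ by a limiting argument and the intermediate value theorem. This leads us to ask: \emph{can the hard instances be written down and checked by hand?}

We show that they can. The instances are chains $1\to2\to3$ in which only state $1$ has a nonzero feature, only state $3$ can have a nonzero reward, and state $3$ is never sampled. The analysis (Theorem~\ref{thm:main}) uses the triangle inequality and Cauchy--Schwarz in the plane. It removes the additive loss in \eqref{eq:ajs} and shows that the optimal factor is exactly $\sqrt{1+\gamma^2x^2}$. A second construction (Theorem~\ref{thm:both}), which is not needed for \eqref{eq:ajs}, controls $\norm{\Pi_\mu P}_\mu$ and $\sigma$ separately. Table~\ref{tab:results} compares the results. We do not revisit the $L_\infty$ or full-support results of \citet{ajs}.

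\begin{table}[t]
\centering\small
\begin{tabular}{@{}l|c|c|c|c@{}}
\toprule
 & States & Discount & Prescribed & Lower bound\\
\midrule
\citet{ajs}, Thm.~4.6 & $5$ & $9/10$ & $\norm{\Pi_\mu P}_\mu/\sigma$ & $\norm{\Pi_\mu(I-\gamma P)}_\mu/\sigma-1$\\
Theorem~\ref{thm:main} & $3$ & any & $\norm{\Pi_\mu P}_\mu/\sigma$ & $\norm{\Pi_\mu(I-\gamma P)}_\mu/\sigma$\\
Theorem~\ref{thm:both} & $6$ & any & $\norm{\Pi_\mu P}_\mu$ and $\sigma$ & $\norm{\Pi_\mu(I-\gamma P)}_\mu/\sigma$\\
\bottomrule
\end{tabular}
\caption{Lower bound constructions for the $L_2(\mu)$ norm without aliasing. The bound in the second row equals the upper bound for LSTD.}
\label{tab:results}
\end{table}

\section{Problem setup}\label{sec:setup}

We work in the model of \citet{ajs}.

\paragraph{Markov Reward Processes}
A Markov Reward Process $\cM$ has a finite state space $\cS$, a row-stochastic transition matrix $P$, rewards in $[-1,1]$ with mean vector $r$, and a discount factor $\gamma\in(0,1)$. Its value function $v_\cM$ is the unique solution of $v=r+\gamma Pv$.

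\paragraph{Features and norms}
An \emph{instance} $(\cM,\mu,\phi)$ also specifies a distribution $\mu$ on $\cS$ and a feature map $\phi:\cS\to\bR^d$. Let $\Phi$ be the matrix with rows $\phi(s)^\top$, let $\cF_\Phi$ be its column space, and let $D=\operatorname{diag}(\mu)$. For vectors $f,g\in\bR^\cS$ and a matrix $X$, put
\[
\langle f,g\rangle_\mu=f^\top Dg,\qquad
\norm{f}_\mu^2=\langle f,f\rangle_\mu,\qquad
\norm{X}_\mu=\sup_{\norm{f}_\mu\le1}\norm{Xf}_\mu .
\]
The supremum leaves $f$ unconstrained outside the support of $\mu$, so it can be infinite. When it is finite, $\norm{Xf}_\mu\le\norm{X}_\mu\norm{f}_\mu$ for all $f$.

\begin{assumption}\label{ass:features}
Every feature vector has $\norm{\phi(s)}_2\le1$, and $\Sigma=\Phi^\top D\Phi$ is invertible.
\end{assumption}

\paragraph{Observation model}
Draw $s\sim\mu$, a reward $R$ at $s$, and $s'\sim P(s,\cdot)$. The \emph{data distribution} is the law of $(s,\phi(s),R,s',\phi(s'))$ in the \emph{non-aliased} setting, and the law of $(\phi(s),R,\phi(s'))$ in the \emph{aliased} setting. The first determines the second, so lower bounds without aliasing hold in both settings.

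\paragraph{Asymptotic approximation factors}
An estimator receives the exact data distribution and returns a function $\hat v\in\cF_\Phi$. Its approximation factor on an instance is
\[
\alpha_\mu^{\hat v}(\cM,\mu,\phi)=\frac{\norm{\hat v-v_\cM}_\mu}{\inf_{f\in\cF_\Phi}\norm{f-v_\cM}_\mu},
\]
where $0/0=1$ and a positive number divided by $0$ is $\infty$. The denominator is the \emph{misspecification error}.

\section{Background}\label{sec:background}

The infimum above is attained at $\Pi_\mu v_\cM$, where $\Pi_\mu=\Phi\Sigma^{-1}\Phi^\top D$ is the orthogonal projection onto $\cF_\Phi$. Define
\[
A=\Phi^\top D(I-\gamma P)\Phi,\qquad
\sigma=\sigma_{\min}\bigl(\Sigma^{-1/2}A\Sigma^{-1/2}\bigr),
\]
where $\sigma_{\min}$ is the least singular value. For a single feature, $\sigma=|A|/\Sigma$. When $\sigma>0$, the population LSTD estimator \citep{bb} is $\vLSTD=\Phi A^{-1}\Phi^\top Dr$. Its coefficients depend only on the aliased data distribution.

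\section{The Approximation Factor in the $L_2(\mu)$ Norm}\label{sec:l2}

Section~\ref{sec:upper} recalls the upper bound. Section~\ref{sec:main} proves the main theorem, without using any other result. Section~\ref{sec:both} separates the two parameters.

\subsection{The upper bound for LSTD}\label{sec:upper}

The following theorem and its argument are due to \citet[Theorem~4.1]{ajs}. We include them so that both sides of the optimality claim are proved here.

\begin{theorem}\label{thm:upper}
If $\sigma>0$, then
\[
\alpha_\mu^{\mathtt{LSTD}}
\le\sqrt{1+\gamma^2\norm{\Phi A^{-1}\Phi^\top DP}_\mu^2}
\le\sqrt{1+\gamma^2\norm{\Pi_\mu P}_\mu^2/\sigma^2}.
\]
\end{theorem}

\begin{proof}
Let $T=\Phi A^{-1}\Phi^\top D$ and $e=v_\cM-\Pi_\mu v_\cM$. The map $T(I-\gamma P)$ sends $v_\cM$ to $\vLSTD$ and fixes every element of $\cF_\Phi$. Since $Te=0$, we get $v_\cM-\vLSTD=e+\gamma TPe$. The two summands are orthogonal, which gives the first inequality.

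The matrix $U=\Phi\Sigma^{-1/2}$ satisfies $\norm{U\theta}_\mu=\norm{\theta}_2$, $\Pi_\mu=UU^\top D$, and $T=U(\Sigma^{-1/2}A\Sigma^{-1/2})^{-1}U^\top D$. Hence $\norm{Tf}_\mu\le\norm{\Pi_\mu f}_\mu/\sigma$ for all $f$, which gives the second.
\end{proof}

\subsection{Without aliasing: three states suffice}\label{sec:main}

\begin{theorem}\label{thm:main}
In the non-aliased setting, for all $\gamma\in(0,1)$ and $x\in(0,\infty)$, there are three instances $(\cM_z,\mu,\phi)$, $z\in\{-1,0,1\}$, each with $\norm{\Pi_\mu P}_\mu/\sigma=x$, such that every estimator satisfies
\begin{equation}\label{eq:main}
\max_z\alpha_\mu^{\hat v}(\cM_z,\mu,\phi)
\;\ge\;\frac{\norm{\Pi_\mu(I-\gamma P)}_\mu}{\sigma}
\;=\;\sqrt{1+\gamma^2x^2}.
\end{equation}
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node[state] (a) {$1$};
\node[state,right=2.4cm of a] (b) {$2$};
\node[state,dashed,right=2.4cm of b] (c) {$3$};
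\draw[->] (a) edge node[above]{$r=0$} (b)
          (b) edge node[above]{$r=0$} (c)
          (c) edge[loop right] node{$r=z(1-\gamma)$} (c);
\node[below=1mm of a,align=center] {$\phi=1$\\ $\mu=mx^2$};
\node[below=1mm of b,align=center] {$\phi=0$\\ $\mu=m$};
\node[below=1mm of c,align=center] {$\phi=0$\\ $\mu=0$};
\end{tikzpicture}
\caption{The instances of Theorem~\ref{thm:main}, with $m=1/(1+x^2)$.}
\label{fig:chain}
\end{figure}

\begin{proof}
Take the chain $1\to2\to3$ with state $3$ absorbing (Figure~\ref{fig:chain}). With $m=1/(1+x^2)$, set
\[
\mu=m\,(x^2,1,0),\qquad \Phi=(1,0,0)^\top,\qquad r=z\,(0,0,1-\gamma)^\top .
\]
Assumption~\ref{ass:features} holds, and the value function of $\cM_z$ is $zv$, where $v=(\gamma^2,\gamma,1)^\top$.

\emph{The parameters.} Since $P\Phi=0$, we have $A=\Sigma$ and $\sigma=1$. For every $f\in\bR^3$ we have $\Pi_\mu f=f_1\Phi$ and $\Pi_\mu Pf=f_2\Phi$, so
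\[
\norm{f}_\mu^2=m(x^2f_1^2+f_2^2),\qquad
\norm{\Pi_\mu Pf}_\mu^2=mx^2f_2^2,\qquad
\norm{\Pi_\mu(I-\gamma P)f}_\mu^2=m(xf_1-\gamma xf_2)^2 .
\]
Cauchy--Schwarz in the coordinates $(xf_1,f_2)$, with its equality case, gives $\norm{\Pi_\mu P}_\mu=x$ and $\norm{\Pi_\mu(I-\gamma P)}_\mu=\sqrt{1+\gamma^2x^2}$.

\emph{The error.} Since $\mu(3)=0$, the data distribution does not depend on $z$, and neither does the output $\hat v$. By the triangle inequality, one of $\norm{\hat v-v}_\mu$ and $\norm{\hat v+v}_\mu$ is at least $\norm{v}_\mu$. Therefore
\[
\max_{z=\pm1}\alpha_\mu^{\hat v}(\cM_z,\mu,\phi)
\ge\frac{\norm{v}_\mu}{\norm{v-\Pi_\mu v}_\mu}
=\sqrt{\frac{x^2\gamma^4+\gamma^2}{\gamma^2}}
=\sqrt{1+\gamma^2x^2}. \qedhere
\]
\end{proof}

Both parts of \eqref{eq:ajs} follow, because $\sqrt{1+\gamma^2x^2}\ge\gamma x=\gamma\norm{\Pi_\mu P}_\mu/\sigma$. Together, Theorems~\ref{thm:upper} and~\ref{thm:main} give, for every $\gamma$ and $x$ and with or without aliasing,
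\[
\inf_{\hat v}\ \sup_{(\cM,\mu,\phi):\ \norm{\Pi_\mu P}_\mu/\sigma=x}\alpha_\mu^{\hat v}(\cM,\mu,\phi)=\sqrt{1+\gamma^2x^2}.
\]
The instance $z=0$ is included only to match the original statement. The proof also applies to learners that know all of $P$, or that return functions outside $\cF_\Phi$.

\paragraph{Why the proof is short}
The original construction has to meet two requirements. First, $\norm{\Pi_\mu P}_\mu$ must be finite, which forces $\sum_s\mu(s)\phi(s)P(s,s')=0$ at each unsampled state $s'$. \citet{ajs} make these terms cancel, and must preserve the cancellation while varying $\mu$ and $\phi$. In our chain every term is zero, because state $2$ stands between the feature and the unsampled state.

Second, their perturbation of the features must attain an operator norm that itself depends on the features. This is why they need a fixed point. With two sampled states and one feature, the orthogonal complement of the feature in $L_2(\mu)$ is a line, so there is no direction to choose.

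\paragraph{Two states do not suffice}
Consider a non-aliased instance with at most two states, $\sigma>0$, and $x<\infty$. If $\mu$ has full support, the data determine $v_\cM$ and the learner can return its projection. Otherwise $\mu$ is a point mass, the misspecification error is zero, and LSTD has zero error by Theorem~\ref{thm:upper}. In both cases a factor of $1$ is attainable.

\subsection{The two parameters can be prescribed separately}\label{sec:both}

Like the original theorem, Theorem~\ref{thm:main} prescribes only a ratio, and our chain realizes it with $\sigma=1$. The next result shows that the inequality in \eqref{eq:main} can also be obtained with any smaller $\sigma$.

\begin{theorem}\label{thm:both}
In the non-aliased setting, let $\gamma\in(0,1)$, $y\in[0,1]$, and $(1-y)/\gamma<a<\infty$. There are two six-state instances $(\cM_z,\mu,\phi)$, $z=\pm1$, each with $\norm{\Pi_\mu P}_\mu=a$ and $\sigma=y$, such that every estimator satisfies
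\begin{equation}\label{eq:both}
\max_z\alpha_\mu^{\hat v}(\cM_z,\mu,\phi)
\;\ge\;\frac{\norm{\Pi_\mu(I-\gamma P)}_\mu}{\sigma}
\;=\;\sqrt{1+\frac{\gamma^2a^2-(1-y)^2}{y^2}} .
\end{equation}
If $y=0$, both instances have zero misspecification error and the bound is $\infty$.
\end{theorem}

\begin{proof}[Proof (sketch)]
Take two copies of the chain with opposite features and rewards, and let the first state of each copy sometimes jump to the absorbing state of the other. The middle states can now have nonzero features, since the two contributions at each absorbing state cancel. By symmetry, the calculation again takes place in a plane. Appendix~\ref{app:both} gives the complete proof.
\end{proof}

Every instance has $\sigma\ge1-\gamma\norm{\Pi_\mu P}_\mu$, because $\sigma$ is the minimum of $\norm{f-\gamma\Pi_\mu Pf}_\mu$ over $f\in\cF_\Phi$ with $\norm{f}_\mu=1$. Theorem~\ref{thm:both} thus covers all feasible finite pairs with $\sigma\le1$, except those on the boundary $\gamma a=1-y$. For $y>0$ and $\gamma a\ge\sqrt2$, it is within a factor of $\sqrt2$ of Theorem~\ref{thm:upper}. The case $y=0$ recovers Theorem~4.4 of \citet{ajs}, whose instances were also found by random search.

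\section{Related works}\label{sec:related}

\paragraph{Lower bounds for off-policy evaluation}
Hiding the reward at an unsampled absorbing state is the idea of \citet{ajx}, who used a two-state chain to adapt the lower bound of \citet{wfk} to discounting. Their chain has $\norm{\Pi_\mu P}_\mu=\infty$. Ours makes this norm finite by inserting a sampled state with zero feature.

Several ingredients come from \citet{ajs}. We use their rewards indexed by $z\in\{-1,0,1\}$ and their reduction to the ratio $\norm{v}_\mu/\norm{v-\Pi_\mu v}_\mu$. They reach this ratio through the realizable instance $z=0$, and we reach it by the standard two-point argument. Their aliased lower bound already tunes $\norm{\Pi_\mu P}_\mu$ through $\mu(1)/\mu(2)$, and their non-aliased bounds use the kind of cancellation that we use in Theorem~\ref{thm:both}. We know of no proof of \eqref{eq:ajs} other than theirs. Doubling a state space to represent negative matrix entries, as in Theorem~\ref{thm:both}, is a standard device in numerical linear algebra \citep{gremban}.

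\paragraph{Guarantees for LSTD}
Approximation bounds for the projected Bellman equation go back to \citet{tvr} in the on-policy case. Instance-dependent bounds were developed by \citet{yb} and, through oblique projections, by \citet{scherrer}. \citet{mpw} prove optimality of such bounds when the sample is small relative to the ambient dimension. The lower bounds here hold with unlimited data.

\paragraph{Later work on misspecification and coverage}
\citet{ack} study when covariate shift magnifies $L_\infty$ misspecification. \citet{ahkj} give finite-sample guarantees for LSTD under realizability in terms of a new coverage parameter. \citet{vsk} prove oracle inequalities for selecting among misspecified value function candidates.

\section{Conclusion}

A three-state chain proves that the $L_2(\mu)$ approximation factor $\sqrt{1+\gamma^2x^2}$ of LSTD cannot be improved at any value of $x$, even when states are observed. Two coupled copies of the chain control the numerator and denominator of $x$ separately. These are worst-case statements over instances with given parameters. It would be useful to characterize the individual data distributions on which observing the states lets a learner improve on LSTD.

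\appendix

\section{Proof of Theorem~\ref{thm:both}}\label{app:both}

\paragraph{The instances}
Put
\[
u=\frac{1-y}{\gamma a}\in[0,1),\qquad
c=\sqrt{1-u^2},\qquad
t=\frac{a+u}{c},\qquad
q=\frac{u}{a+u},\qquad
m=\frac1{1+t^2}.
\]
These choices give
\begin{equation}\label{eq:identities}
ct(1-q)=a,\qquad ctq=u,\qquad 1-\gamma au=y.
\end{equation}
The states are $\pm1,\pm2,\pm3$. State $\pm1$ moves to $\pm2$ with probability $1-q$ and to $\mp3$ with probability $q$. State $\pm2$ moves to $\pm3$, which is absorbing. The remaining data are
\[
\begin{array}{c|ccc}
s & \pm1 & \pm2 & \pm3\\ \hline
\mu(s) & mt^2/2 & m/2 & 0\\
\phi(s) & \pm c/t & \pm u & 0\\
r(s) & 0 & 0 & \pm z(1-\gamma)
\end{array}
\]
Multiplying $\phi$ by a small positive constant enforces Assumption~\ref{ass:features} and changes neither $\Pi_\mu$ nor $\sigma$. We therefore compute with $\phi$ as displayed.

\paragraph{The parameters}
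For $f\in\bR^\cS$, let $\bar f_i=(f(i)-f(-i))/2$ and $[f]=(t\bar f_1,\bar f_2)\in\bR^2$. Then $\norm{f}_\mu\ge\sqrt m\,\norm{[f]}_2$, with equality when $f$ is odd. Every vector of $\bR^2$ equals $[f]$ for some odd $f$. Also,
\[
[\Phi]=(c,u),\qquad \Sigma=\norm{\Phi}_\mu^2=m,\qquad
\langle\Phi,f\rangle_\mu=m\,(c,u)\cdot[f].
\]
It follows that $\Pi_\mu f=\bigl((c,u)\cdot[f]\bigr)\Phi$, and that for any $w\in\bR^2$ the map $f\mapsto(w\cdot[f])\Phi$ has operator norm $\norm{w}_2$.

The transitions give $[Pf]=\bigl(t(1-q)\bar f_2-tq\bar f_3,\ \bar f_3\bigr)$. By \eqref{eq:identities}, the terms in $\bar f_3$ cancel in $(c,u)\cdot[Pf]$, leaving
\[
\Pi_\mu Pf=\bigl((0,a)\cdot[f]\bigr)\Phi,\qquad
\Pi_\mu(I-\gamma P)f=\bigl((c,\,u-\gamma a)\cdot[f]\bigr)\Phi .
\]
Hence $\norm{\Pi_\mu P}_\mu=a$, and $N=\norm{\Pi_\mu(I-\gamma P)}_\mu$ satisfies
\[
N^2=c^2+(u-\gamma a)^2=2y-1+\gamma^2a^2=y^2+\gamma^2a^2-(1-y)^2>0.
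\]
Taking $f=\Phi$ gives $A/\Sigma=(c,\,u-\gamma a)\cdot(c,u)=y$, so $\sigma=y$.

\paragraph{The error}
The value function of $\cM_z$ is $zv$, where $v$ is the odd function with $v(3)=1$, $v(2)=\gamma$, and $v(1)=\gamma\bigl(\gamma(1-q)-q\bigr)$. By \eqref{eq:identities}, $[v]=(\gamma/c)(\gamma a-u,\ c)$. The unit vector $(-u,c)$ is orthogonal to $[\Phi]$, so
\[
\norm{v}_\mu=\frac{\gamma\sqrt m}{c}\,N,\qquad
\norm{v-\Pi_\mu v}_\mu=\sqrt m\,\bigl|(-u,c)\cdot[v]\bigr|=\frac{\gamma\sqrt m}{c}\,y .
\]
The two instances have the same data distribution, since $\mu(\pm3)=0$. By the triangle inequality, any estimator has error at least $\norm{v}_\mu>0$ on one of them. Its approximation factor there is at least $N/y$, which is \eqref{eq:both}. When $y=0$, the misspecification error vanishes and the factor is infinite. \qed

\end{document}
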